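\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\peak}{\operatorname{peak}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Greedy}{\textup{\textsc{Greedy}}}
\newcommand{\Robl}{R_{\mathrm{obl}}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\title{Tight Bounds on Prediction Size for\\ Online Fractional Routing in Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning-augmented online allocation, one predicted parameter per agent suffices for a nearly optimal fractional solution. In congestion minimization the agents are the edges, so in a dense network such a prediction has about as many entries as the traffic matrix. We determine what shorter predictions can achieve. For divisible requests in a known undirected network with $n$ vertices, the optimal competitive ratio with $B\ge 1$ predicted bits is
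\[
\Theta\left(\log\left(2+\frac nB+\frac{\log n}{\log(2+B/n)}\right)\right).
\]
Thus, however many edges there are, $n/\polylog n$ bits reduce the ratio from $\Theta(\log n)$ to $\Theta(\log\log n)$, and $n^{1+\epsilon}$ bits make it constant for every fixed $\epsilon>0$. The prediction may depend on the whole request sequence, including its order, and running time is not restricted.

Earlier allocation algorithms achieve their guarantees by rules that ignore the current loads. We show that with short predictions such oblivious rules are exponentially worse. With $n^{1+1/k}$ bits and $2\le k\le\sqrt{\log n/\log\log n}$, their optimal ratio is $\Theta(k)$, compared with $\Theta(\log k)$ for online algorithms. In directed networks, even $n^{2-\epsilon}$ bits leave an online ratio of $\Omega(\epsilon\log n)$.
\end{abstract}

\section{Introduction}

A recurring theme in learning-augmented algorithms is that a short summary of an instance can be almost as useful as the instance itself. Online allocation is a leading example. Lattanzi {\em et al.}~\cite{LLMV20} showed that one weight per machine gives a nearly optimal fractional schedule for restricted assignment, and Li and Xian~\cite{LX21} handled unrelated machines with two. Cohen and Panigrahi~\cite{CP23} proved that one parameter per agent suffices for every monotone homogeneous objective. They asked about problems beyond assignment, and named {\em congestion minimization} in particular. Their subsequent work~\cite{CP25} gives nearly optimal solutions for a general class of problems, routing included, again with one weight per agent.

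In routing, however, the agents are the {\em edges}. A network with $n$ vertices can have $\Theta(n^2)$ edges, while the total traffic between all pairs of vertices is described by $\binom n2$ numbers. In a dense network, one weight per edge therefore saves essentially nothing over predicting all of the traffic. This leaves open whether routing has useful {\em short} predictions.

\head{Learning-Augmented Online Routing.}
We are given an undirected network with edge capacities. Requests arrive online. Each asks for some amount of flow between two vertices and must be routed at once. As in~\cite{CP23}, requests are divisible. The objective is the {\em congestion}, which is the largest ratio of load to capacity on an edge. Without predictions, the optimal competitive ratio is $\Theta(\log n)$~\cite{AAF97,BL97,MMVW97}. The same ratio is achieved by {\em oblivious} routing~\cite{Rac08}, in which the route of a request depends only on its endpoints. Oblivious routing is the counterpart of proportional allocation: neither looks at the current loads.

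We give the algorithm $B$ bits of information before the first request arrives, and ask for the best competitive ratio as a function of $n$ and $B$. We count bits because a single parameter of unbounded precision could encode the whole input.

\subsection{Our Results}

Our main theorem answers this question for every $B$, up to a constant factor in the ratio.

\begin{theorem}[Informal]\label{thm:i-main}
For divisible requests in undirected networks with $n$ vertices, the optimal competitive ratio with a $B$-bit prediction of the request sequence is
$\Theta\big(\log\big(2+\frac nB+\frac{\log n}{\log(2+B/n)}\big)\big)$.
\end{theorem}

The number of edges does not appear in this bound. Less than one bit per {\em vertex} already improves the ratio exponentially, to $\Theta(\log\log n)$. The ratio then stays at this order over a long range, from $n/\polylog n$ bits to $n\cdot 2^{(\log n)^{0.99}}$ bits. With $n^{1+1/k}$ bits and $2\le k\le\log n$, it is $\Theta(\log k)$. In particular, a constant ratio is achievable exactly when $B\ge n^{1+\Omega(1)}$.

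Our algorithm reacts to the current loads. The second theorem shows that this is necessary.

\begin{theorem}[Informal]\label{thm:i-obl}
In the same setting, let $2\le k\le\sqrt{\log n/\log\log n}$. The optimal ratio of oblivious routing with $n^{1+1/k}$ predicted bits is $\Theta(k)$. In particular, with $n\polylog n$ bits it is $\Omega(\sqrt{\log n/\log\log n})$.
\end{theorem}

So online and oblivious routing have the same asymptotic ratio without predictions, but short predictions separate them exponentially:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Predicted bits & Online & Oblivious\\ \hline
none (previously known) & $\Theta(\log n)$ & $\Theta(\log n)$\\
$n/\polylog n$ to $n\polylog n$ & $\Theta(\log\log n)$ & $\Omega(\sqrt{\log n/\log\log n})$\\
$n^{1+1/k}$, for $2\le k\le\sqrt{\log n/\log\log n}$ & $\Theta(\log k)$ & $\Theta(k)$
\end{tabular}
\end{center}
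The savings are specific to undirected networks. In directed networks we prove a lower bound of $\Omega(\log(n^2/B))$, so a constant ratio requires $\Omega(n^2)$ bits.

\head{Comparison to Prior Work.}
The closest result is that of Cohen and Panigrahi~\cite{CP25}. It is nearly optimal, whereas we lose constant factors, but it uses a weight for every edge. Per-edge weights that induce an optimal routing also appear in traffic engineering~\cite{XCR11}. To our knowledge, no ratio of $o(\log n)$ was known for general undirected networks with $n^{2-\Omega(1)}$ predicted bits. There are two further differences. The prediction in Theorem~\ref{thm:i-main} depends on the order of the requests, while those in~\cite{CP23} and Theorem~\ref{thm:i-obl} do not. Also, our results concern information, and we do not analyze running time.

\head{Resilience and Learnability.}
Suppose that a prediction of $n^{1+1/k}\polylog n$ bits, $k\ge2$, is computed from a forecast of the input. A single algorithm is $O(\log k)$-competitive if the forecast is exact, $O(\eta k)$-competitive in every arrival order if its traffic matrix is correct within a factor $\eta$, and $O(\log n)$-competitive always (Theorem~\ref{thm:noise}). If requests are independent and small, and a bound $T$ on the expected optimum is known, then a prediction of $n\polylog n$ bits giving congestion $O(T\log\log n)$ can be learned from samples. Here the learner and the algorithm share random bits (Theorem~\ref{thm:learn}).

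\head{Other Objectives.}
For the $\ell_p$-norm of the edge congestions, the optimal online ratio with $n^{1+1/k}$ bits is $\Theta(\min\{p,\log k\})$, provided $2\le k\le\log n/(10\log\log n)$ (Theorem~\ref{thm:lp}).

\subsection{Our Techniques}

The dual solutions of an undirected routing problem are metrics, and a spanner describes a metric within a factor $O(k)$ by $O(n^{1+1/k})$ numbers. This suggests a ratio of $O(k)$. To reach $O(\log k)$, we use the compressed metric only to initialize the exponential potential of Aspnes {\em et al.}~\cite{AAF97}. A multiplicative error of $k$ in the initial weights is worth only an additive $O(\log k)$ in load.

This controls the load on average, but some edges will be overloaded, and there can be far too many of them to name. We therefore cap the load of each edge at $O(\log k)$ times the optimum, and treat its {\em overflow} as a new request between its endpoints. The point is that the difficulty of routing the overflow is measured by metrics alone. By the minimax theorem and sampling, the average of $O(\log^2n)$ runs has an overflow whose optimum is half that of the input. We route the overflow recursively, and the caps sum to $O(\log k)$.

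An oblivious rule cannot observe overflow, so it needs a different idea. We show that, at a cost of $O(k)$ in congestion, the traffic can be spread so that the largest contributions of the individual pairs to the congestion sum to $O(kn^{1+1/k})$ times the optimum. The loads of such routings can be tracked from few sampled requests. The prediction is a list of these samples, from which the algorithm reconstructs weights for all edges.

Both undirected lower bounds pack more independent hard instances into the network than there are bits. High girth makes it expensive for one instance to borrow capacity from the others. The oblivious lower bound uses the product of a high-girth graph and a Hamming graph. Each instance can be relieved by changing one hidden coordinate, and an oblivious rule must pay for changing many.

\subsection{Related Work}

Measuring side information in bits is the subject of advice complexity; see the survey~\cite{BFK16}. Proving lower bounds by independent repetition is standard there~\cite{Mik16}. Our basic hard instance combines the halving adversary of~\cite{ANR95} with diamond graphs~\cite{IW91}. Our learning model follows~\cite{LMRX21,LX21,CP23}.

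Other relaxations of oblivious routing assume a known demand distribution~\cite{HKLR06}, or fix a few paths in advance and choose their rates after seeing all demands~\cite{HKL07,ZHR23}. Neither limits the amount of information about the traffic. Compact oblivious routing~\cite{CR20} limits the space used by routing tables, whereas we treat knowledge of the network as free.

We borrow several ideas. Converting distance guarantees into capacity guarantees by duality is due to R\"acke~\cite{Rac08}, and sparsifying a mixed strategy by sampling appears in~\cite{LY94}. Our oblivious rule uses randomized multiplicative weights~\cite{GK95} and sampling by sensitivity~\cite{LS10}. Faw, Singla and Wang~\cite{FSW26} also serve requests from the intermediate states of a training run, in their case under a large-capacity assumption.

\head{Organization.}
Section~\ref{sec:prelim} states the main results formally. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the online bounds, and Section~\ref{sec:obl} treats oblivious routing. Sections~\ref{sec:noise}, \ref{sec:learn} and~\ref{sec:lp} cover resilience, learnability and $\ell_p$-norms.

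\section{Preliminaries and Results}\label{sec:prelim}

\subsection{Problem Definition}

The network is a connected simple undirected graph $G=(V,E)$ with $n\ge2$ vertices, $m$ edges and capacities $c_e>0$. It is known in advance. The input is a finite sequence $\sigma$ of requests $(s,t,d)$, where $s\ne t$ and $d>0$. A {\em unit flow} $\phi$ between $s$ and $t$ is a probability distribution on simple $s$--$t$ paths, and $\phi(e)$ is the probability of using $e$. The algorithm irrevocably chooses a unit flow for each request, which adds $d\,\phi(e)$ to the load of each edge $e$. We sometimes construct walks in place of paths; shortcutting them only lowers the loads.

The congestion $u_e$ of an edge is its load divided by $c_e$, and the objective is $\max_eu_e$. A {\em demand} $D$ assigns a nonnegative number to each unordered pair of vertices, and $\opt(D)$ is the least congestion with which it can be routed. The function $\opt$ is monotone, homogeneous and subadditive. We write $D(\sigma)$ for the total demand of $\sigma$ (its traffic matrix), and $\opt(\sigma)=\opt(D(\sigma))$. A vector in $\R_{\ge0}^E$ is also viewed as a demand between the endpoints of the edges. For example, $\opt(c)\le1$. Logarithms are to base $2$ unless written $\ln$.

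\subsection{Online and Oblivious Routing with Predictions}

An algorithm with a {\em $B$-bit prediction} consists, for each network, of at most $2^B$ deterministic online algorithms. It is $r$-competitive if, for every $\sigma$, one of them has congestion at most $r\cdot\opt(\sigma)$. The prediction is the name of that algorithm. It is {\em oblivious} if each of these algorithms uses one fixed unit flow for each pair of vertices. Let $R(n,B)$ and $\Robl(n,B)$ be the optimal worst-case ratios on $n$-vertex networks for general and oblivious algorithms.

\begin{theorem}\label{thm:main}
For all $n\ge2$ and $B\ge1$,
\[
R(n,B)=\Theta(\log\kappa),\qquad\text{where }\kappa=2+\frac nB+\frac{\log n}{\log(2+B/n)}.
\]
\end{theorem}

\begin{theorem}\label{thm:obl}
For sufficiently large $n$ and all integers $2\le k\le\sqrt{\log n/\log\log n}$, we have $\Robl(n,n^{1+1/k})=\Theta(k)$.
\end{theorem}

\begin{theorem}\label{thm:dir}
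In directed networks with $n$ vertices, every online algorithm with a $B$-bit prediction, $1\le B\le n^2$, has ratio $\Omega(\log(n^2/B))$.
\end{theorem}

All hidden constants are absolute. Each lower bound gives a random input on which any $2^B$ algorithms all fail with probability at least $1/2$, so it also applies to randomized algorithms. Our hard networks may be disconnected or have fewer than $n$ vertices. This is harmless: adding vertices and joining the components by a tree creates no new simple path between two vertices of one component.

\subsection{Standard Tools}

For $y\in\R^E_{\ge0}$, let $\vol(y)=\sum_ec_ey_e$. For a pseudometric $\delta$ on $V$, let $\delta(e)$ be the distance between the endpoints of $e$. Let $\cM$ be the set of pseudometrics with $\sum_ec_e\delta(e)\le1$. It is compact and convex. Linear programming duality gives the following.

\begin{fact}\label{fact:dual}
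For every demand $D$, we have $\opt(D)=\max_{\delta\in\cM}\sum_{\{s,t\}}D_{st}\,\delta(s,t)$.
\end{fact}

\begin{fact}[Spanners~\cite{ADD93}]\label{fact:spanner}
For every integer $k\ge1$ and lengths $w\in\R_{\ge0}^E$, there is a set $S$ of at most $2n^{1+1/k}$ edges in which the endpoints of each $e\in E$ are joined by a path of length at most $(2k-1)w_e$.
\end{fact}

For $U\subseteq V$, let $\partial U$ be the set of edges, or of pairs, with exactly one endpoint in $U$.

\begin{fact}[Decomposition trees~\cite{Rac02}]\label{fact:tree}
There is a laminar family $\cL$ of at most $2n$ nonempty proper subsets of $V$ such that every demand with $D(\partial U)\le c(\partial U)$ for all $U\in\cL$ has $\opt(D)\le\alpha$, where $\alpha=O(\log^3n)$.
\end{fact}

We also use a folklore way of combining algorithms.

\begin{observation}\label{obs:combine}
Any $j$ online algorithms can be combined into one whose congestion is at most $j$ times the least of their congestions.
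\end{observation}
\begin{proof}
Simulate each on the whole input. For each request, copy the algorithm whose congestion after that request is smallest. When an algorithm is copied for the last time, its congestion is at most the least final congestion. This bounds the contribution of all the flows copied from it.
\end{proof}

\section{Online Routing from Compressed Metrics}\label{sec:upper}

For $K\ge1$, call a finite set $\cF\subset\R_{\ge0}^E$ a {\em $K$-cover} if
\begin{itemize}
\item $\vol(y)\le K$ for every $y\in\cF$, and
\item for every $\delta\in\cM$, some $y\in\cF$ satisfies $y_e\ge\delta(e)$ for all $e\in E$.
\end{itemize}
A cover depends only on the network. The upper bound follows from two lemmas. The first gives small covers, and the second says that the competitive ratio is only logarithmic in $K$.

\begin{lemma}\label{lem:covers}
Every network has
\begin{enumerate}
\item[(a)] for each integer $k\ge1$, a $4k$-cover with $\log|\cF|=O(n^{1+1/k}\log n)$;
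\item[(b)] for each integer $J\ge1$, an $\alpha(1+2n/J)$-cover with $\log|\cF|=O(J\log n)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:alg}
Given a $K$-cover $\cF$, there is an $O(\log 2K)$-competitive online algorithm with a prediction of $O((1+\log|\cF|)\log^3n)$ bits.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We may assume that $n$ is large. If $B<\log^5n$, then $\log\kappa=\Omega(\log n)$ and no prediction is needed.

If $\log^5n\le B<n\log^{10}n$, use cover (b) with $J=\min\{n,\lfloor B/\log^5n\rfloor\}$. The prediction has $O(J\log^4n)\le B$ bits, and the ratio is $O(\log(2+n/B)+\log\log n)$. This is $O(\log\kappa)$, because $\kappa=\Omega(\log n/\log\log n)$ in this range.

If $B\ge n\log^{10}n$, use cover (a) with $k=\lceil2\log n/\log(B/n)\rceil=O(\kappa)$. The prediction has $O(n\sqrt{B/n}\,\log^4n)\le B$ bits, and the ratio is $O(\log 2k)=O(\log\kappa)$.
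\end{proof}

\subsection{Constructing Covers: Proof of Lemma~\ref{lem:covers}}

In each part we map every $\delta\in\cM$ to a vector $y$, and let $\cF$ be the set of all resulting vectors.

For (a), round $\delta(e)$ up to a multiple $w_e$ of $1/(mc_e)$. Then $\vol(w)\le2$ and $mc_ew_e\in\{0,\dots,m\}$. Take a spanner $S$ for the lengths $w$, and let $y_e$ be the distance in $S$ between the endpoints of $e$. The triangle inequality gives $y_e\ge\delta(e)$, and Fact~\ref{fact:spanner} gives $\vol(y)\le4k$. The vector $y$ is determined by $S$ and the values of $w$ on $S$, which take $O(n^{1+1/k}\log n)$ bits.

For (b), consider the linear program that maximizes $\sum_eX_e\delta(e)$ over $X\in\R^E_{\ge0}$, subject to $X(\partial U)\le c(\partial U)$ for all $U\in\cL$. Its value is at most $\alpha$ by Facts~\ref{fact:dual} and~\ref{fact:tree}. By duality, there are $\lambda_U\ge0$ with
\[
\sum_{U:\,e\in\partial U}\lambda_U\ge\delta(e)\ \text{ for all }e,\qquad\sum_U\lambda_U\,c(\partial U)\le\alpha.
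\]
Put $b_U=\lfloor J\lambda_Uc(\partial U)/\alpha\rfloor$ and
\[
y_e=\sum_{U:\,e\in\partial U}\frac{\alpha\,(b_U+1)}{J\,c(\partial U)}.
\]
Then $y_e\ge\delta(e)$. The nonnegative integers $b_U$ sum to at most $J$. Hence $\vol(y)\le\alpha(1+2n/J)$, and there are at most $(2n+1)^J$ possible vectors. \qed

\subsection{Bounding the Overflow}

Let $\nu\in\R_{>0}^E$ satisfy $\sum_e\nu_e\le1$, and let $T>0$. The algorithm $\Greedy(\nu,T)$ serves each request by a unit flow that minimizes the resulting value of
\[
\Phi(u)=\sum_e\nu_e\exp(u_e/2T),
\]
breaking ties by a fixed rule. This is a fractional version of the algorithm of~\cite{AAF97} with nonuniform initial weights.

\begin{lemma}\label{lem:greedy}
If $\opt(\sigma)\le T$, then $\Greedy(\nu,T)$ ends with $\Phi(u)\le2$.
\end{lemma}
\begin{proof}
Let $u^j$ be the congestion vector after request $j$. Let $x^j$ and $\bar x^j$ be the contributions of that request in the algorithm and in an optimal solution. Then
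\[
\Phi(u^j)-\Phi(u^{j-1})\le\langle\nabla\Phi(u^j),x^j\rangle\le\langle\nabla\Phi(u^j),\bar x^j\rangle\le\langle\nabla\Phi(u),\bar x^j\rangle.
\]
The three steps use convexity, first-order optimality of $x^j$, and monotonicity of the gradient. Every coordinate of $\sum_j\bar x^j$ is at most $T$. Summing over $j$ gives $\Phi(u)-\Phi(0)\le\Phi(u)/2$, and $\Phi(0)\le1$.
\end{proof}

Set $W=2\ln(4m)$. If $\nu_e\ge1/(2m)$ for all $e$, the lemma bounds the congestion by $WT$. In particular, this holds for the uniform vector $\nu^0=(1/m,\dots,1/m)$. For $y$ in a $K$-cover, we use the initial weights
\[
\nu(y)_e=\frac{c_ey_e}{2K}+\frac1{2m}.
\]
Given a cap $\rho>0$, define the {\em overflow} $X(\sigma,y)\in\R^E_{\ge0}$ by
\[
X(\sigma,y)_e=c_e\max\{u_e-\rho T,\,0\},
\]
where $u$ is the final congestion vector of $\Greedy(\nu(y),T)$ on $\sigma$. The next lemma says that the average of a few suitable overflows is easy to route. We state it for random sequences because Section~\ref{sec:learn} needs this form.

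\begin{lemma}\label{lem:overflow}
Let $\cF$ be a $K$-cover, $0<\beta\le1$, and $\rho=2\ln(64K/\beta)$. Let $\sigma_1,\dots,\sigma_Q$ be independent, finitely supported random sequences that always satisfy $\opt(\sigma_r)\le T$. There are fixed $y^1,\dots,y^Q\in\cF$ such that
\[
\Pr\left[\opt\left(\frac1Q\sum_{r=1}^QX(\sigma_r,y^r)\right)>\frac{\beta T}2\right]\le m\exp\left(-\frac{\beta Q}{8W}\right).
\]
\end{lemma}
\begin{proof}
Scale the requests so that $T=1$. Fix $\delta\in\cM$, and choose $y\in\cF$ that dominates it. We have $\max\{x,0\}\le\exp(x/2)$ for every real $x$. So Lemma~\ref{lem:greedy} gives, for every $\sigma$ with $\opt(\sigma)\le1$,
\[
\sum_eX(\sigma,y)_e\,\delta(e)\le\exp(-\rho/2)\sum_ec_ey_e\exp(u_e/2)\le4K\exp(-\rho/2)=\frac\beta{16}.
\]
For each $r$, apply the minimax theorem to the payoff $\sum_e\Ex[X(\sigma_r,y)_e]\,\delta(e)$. It yields a distribution $\pi_r$ on $\cF$ with expected payoff at most $\beta/16$ against every $\delta\in\cM$. Draw each $y^r$ from $\pi_r$, independently of everything else. Put $X^r=X(\sigma_r,y^r)$ and $\bar X=\frac1Q\sum_r\Ex X^r$. Fact~\ref{fact:dual} gives $\opt(\bar X)\le\beta/16$.

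An optimal routing of $\bar X$ could be very bad for an individual $X^r$. To prevent this, we route the larger demand $\bar X+\beta c/16$, whose optimum is at most $\beta/8$. Let $\phi_e$ be the unit flow used between the endpoints of $e$. For every edge $f$,
\[
\sum_e\bar X_e\,\phi_e(f)\le\frac{\beta c_f}8\qquad\text{and}\qquad\sum_ec_e\,\phi_e(f)\le2c_f.
\]
Fix $f$ and let $Z_r=\sum_eX^r_e\phi_e(f)/c_f$. These variables are independent, and $\sum_r\Ex Z_r\le\beta Q/8$. They lie in $[0,2W]$, because $X^r_e\le Wc_e$. Using $\exp(x)\le1+2x$ on $[0,1]$, we obtain
\[
\Pr\Big[\sum_rZ_r>\frac{\beta Q}2\Big]\le\exp\Big(-\frac{\beta Q}{4W}\Big)\prod_r\Ex\exp\Big(\frac{Z_r}{2W}\Big)\le\exp\Big(-\frac{\beta Q}{8W}\Big).
\]
A union bound over $f$ proves the claim for random $y^1,\dots,y^Q$. By averaging, it holds for some fixed choice.
\end{proof}

\subsection{Rerouting the Overflow: Proof of Lemma~\ref{lem:alg}}

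Set $\rho=2\ln(64K)$, $Q=\lceil8W\ln(2m)\rceil$ and $I=\lceil\log W\rceil$.

\head{When a bound on the optimum is known.}
Suppose that we are given $T\ge\opt(\sigma)$, and let $T_i=2^{-i}T$. The algorithm has levels $0,\dots,I$, and the input goes to level $0$. The prediction consists of vectors $y^{i,r}\in\cF$ for $0\le i<I$ and $1\le r\le Q$. Level $I$ runs $\Greedy(\nu^0,T_I)$. A level $i<I$ serves a request as follows.
\begin{enumerate}
\item Give the whole request to each of the $Q$ simulations $\Greedy(\nu(y^{i,r}),T_i)$. The average of their flows is the {\em tentative} flow. Let $L_e$ be the total tentative load of this level on $e$ so far.
\item Go through the edges in a fixed order. If this request increased $\max\{L_e-\rho T_ic_e,0\}$ by $x_e>0$, send level $i+1$ a request of size $x_e$ between the endpoints of $e$.
\item For each such edge, divert $x_e$ units of the request's tentative traffic on $e$ along the flow returned by level $i+1$. Return the resulting flow.
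\end{enumerate}
Step 3 is possible because $x_e$ is at most the tentative load of the request on $e$. Since the network is undirected, the detour can be used in either direction.

Let $\sigma^{(i)}$ be the sequence received by level $i$. It depends only on $\sigma$ and on the vectors of the earlier levels. We choose the vectors level by level so that $\opt(\sigma^{(i)})\le T_i$. Given this bound for $i$, apply Lemma~\ref{lem:overflow} with $\beta=1$ to $Q$ copies of the fixed sequence $\sigma^{(i)}$. The bad event is deterministic and has probability at most $1/2$, so it does not occur. By convexity of $\max\{\cdot,0\}$,
\[
D(\sigma^{(i+1)})\le\frac1Q\sum_rX(\sigma^{(i)},y^{i,r}),
\]
where the overflows are taken with parameter $T_i$. Hence $\opt(\sigma^{(i+1)})\le T_{i+1}$.

The traffic that level $i<I$ does not divert has congestion at most $\rho T_i$. Level $I$ has congestion at most $WT_I\le T$. The total is at most $(2\rho+1)T$.

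\head{When no bound is known.}
Let $T^*=2^{\lceil\log\opt(\sigma)\rceil}$. The prediction also contains the residue $a$ of $\log T^*$ modulo $I$. Call the numbers $2^{a+jI}$, $j\in\mathbb Z$, {\em guesses}. A request belongs to phase $T$ if $T$ is the least guess that is at least the optimum of the input up to and including that request. The phases are determined by $\sigma$ and $a$, and the last one is $T^*$.

In phase $T$, start fresh copies of the algorithm above and of $\Greedy(\nu^0,T)$, and combine them by Observation~\ref{obs:combine}. All phases use the same vectors $y^{i,r}$, chosen for the requests of the last phase. That phase contributes at most $2(2\rho+1)T^*$. The earlier phases contribute at most $\sum_{j\ge1}2W2^{-jI}T^*\le4T^*$. Since $T^*<2\opt(\sigma)$, the ratio is $O(\rho)$. The prediction has $IQ\lceil\log|\cF|\rceil+\lceil\log I\rceil$ bits, and $IQ=O(\log^3n)$. \qed

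\section{Lower Bounds for Online Routing}\label{sec:lower}

The diamond graph $\Diamond_0$ is a single edge, whose endpoints are its {\em poles}. For $r\ge1$, the graph $\Diamond_r$ is obtained from a $4$-cycle by replacing each edge with a copy of $\Diamond_{r-1}$, attached at its poles. These four copies are its {\em children}. Two opposite vertices of the cycle are the poles of $\Diamond_r$, and the other two are its {\em middle} vertices. By induction, $\Diamond_r$ has $4^r$ edges and, for $r\ge1$, at most $4^r$ vertices. Its poles are at distance $2^r$ and are joined by $2^r$ edge-disjoint paths.

An {\em $(M,h)$-packing} is a unit-capacity network made of $M$ edge-disjoint copies of $\Diamond_h$, called {\em gadgets}, with the following property. Every simple path between two vertices of a gadget either uses only edges of that gadget or has at least $h4^h$ edges.

\begin{lemma}\label{lem:packing}
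Let $h\ge1$ be an integer. An $(M,h)$-packing on at most $n$ vertices exists
\begin{enumerate}
\item[(a)] whenever $M4^h\le n$;
\item[(b)] for some $M\ge n^{1+1/k}+2$, whenever $k_0\le k\le\log n$ and $h\le(\log k)/6$. Here $k$ is real and $k_0$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:hard}
On an $(M,h)$-packing with $M\ge B+2$, there is a random sequence that always has optimum at most $1$ and has the following property. For any $2^B$ deterministic online algorithms, with probability at least $3/4$, each of them ends with either
\begin{enumerate}
\item[(i)] at least $M/4$ edges of load greater than $h/64$, or
\item[(ii)] average edge load at least $h/8$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $k=\log n/\log(2+B/n)$, so that $k\le\log n$, $B\le n^{1+1/k}$ and $\kappa=2+n/B+k$. Every ratio is at least $1$, so we may assume that $\kappa$ exceeds a large constant. If $n/B\ge k$, use Lemma~\ref{lem:packing}(a) with $M=\lceil B\rceil+2$ and $h=\lfloor\log_4(n/M)\rfloor$. Otherwise, use part (b) with $h=\lfloor(\log k)/6\rfloor$. In both cases $h=\Omega(\log\kappa)$, and Lemma~\ref{lem:hard} gives a ratio of at least $h/64$.
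\end{proof}

\subsection{Packing the Gadgets: Proof of Lemma~\ref{lem:packing}}

For (a), take vertex-disjoint copies. For (b), we use the usual greedy construction of set systems with high girth. A {\em cycle} of length $j\ge2$ in a set system is a cyclic alternating sequence of $j$ distinct points and $j$ distinct sets, in which each set contains the two points next to it.

\begin{lemma}\label{lem:girth}
Let $g\ge b\ge2$ be integers with $n^{1/g}\ge2b$, and let $\Delta=\lfloor n^{1/g}/2b\rfloor$. There is a family of at least $\Delta n/2b\ge n^{1+1/g}/8b^2$ subsets of $[n]$, each of size $b$, with maximum degree at most $\Delta$ and no cycle of length at most $g$.
\end{lemma}
\begin{proof}
Take a maximal family of $b$-sets with the last two properties. If it has fewer than $\Delta n/2b$ sets, then more than $n/2$ points have degree less than $\Delta$. From any point, at most $(\Delta b)^g\le n/2^g\le n/2b$ points can be reached through at most $g-1$ sets. We can therefore greedily choose $b$ points of degree less than $\Delta$, no two of which are connected through at most $g-1$ sets. Adding them as a new set contradicts maximality.
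\end{proof}

Apply this with $b=4^h\le k^{1/3}$ and $g=h4^h\le k^{2/3}$. Since $n\ge2^k$, for large $k$ we have $n^{1/g}\ge2^{k^{1/3}}\ge2b$. The number of sets is at least
\[
\frac{n^{1+1/g}}{8b^2}\ge n^{1+1/k}\cdot\frac{2^{k^{1/3}-1}}{8k^{2/3}}\ge n^{1+1/k}+2.
\]
Place a gadget inside each set. Two sets share at most one point, so the gadgets are edge-disjoint. Suppose that a simple path between two vertices of a gadget uses an edge outside it. Then some subpath joins two distinct vertices of the gadget using only edges of other gadgets. If this subpath has $j$ edges, the set system has a cycle of length at most $j+1$. Hence $j\ge g$. \qed

\subsection{The Hard Distribution: Proof of Lemma~\ref{lem:hard}}

The gadgets are played one after another, with independent randomness. In a gadget $A_h$, choose a chain $A_h\supset A_{h-1}\supset\dots\supset A_0$, where $A_{r-1}$ is a uniformly random child of $A_r$. In rounds $r=h,\dots,1$, request $2^{r-1}$ units between the middle vertices of $A_r$.

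The two children at either pole of $A_r$ can carry this request with load at most $1$. An offline solution chooses the pair that does not include $A_{r-1}$. Different rounds then use disjoint edges, so the optimum is at most $1$.

Fix a deterministic algorithm. Call a round {\em successful} if at least half of its request is routed within the gadget, and afterwards all edges of the gadget have load at most $h/64$. The algorithm {\em wins} the gadget if all $h$ rounds are successful. We claim that, whatever happened in earlier gadgets,
\begin{equation}\label{eq:win}
\Pr[\text{the gadget is won}]\le1/16.
\end{equation}
Within the gadget, the poles of $A_r$ separate its two middle vertices. A path between them must traverse one child at each end, so it uses at least $2^r$ edges of $A_r$. A successful round $r$ therefore raises the average load on $A_r$ by at least $2^{r-2}\cdot2^r/4^r=1/4$. Conditioned on everything up to the end of round $r$, the edge $A_0$ is uniform in $A_r$. So if $Y$ is the load that the successful rounds place on $A_0$, then
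\[
\Ex Y\ge\frac14\sum_r\Pr[\text{round $r$ is successful}]\ge\frac h4\Pr[\text{the gadget is won}].
\]
Considering the last successful round shows that $Y\le h/64$ always. This proves~\eqref{eq:win}.

It follows that the algorithm wins at least $M/2$ gadgets with probability at most $2^M16^{-M/2}=2^{-M}$. Since $M\ge B+2$, with probability at least $3/4$ each of the $2^B$ algorithms loses at least $M/2$ gadgets. A lost gadget has an edge of load greater than $h/64$, or sends at least half a unit along paths with at least $h4^h$ edges. If $M/4$ gadgets are of the first kind, (i) holds. Otherwise the total load on the $M4^h$ edges is at least $Mh4^h/8$, and (ii) holds. \qed

\subsection{Directed Networks: Proof of Theorem~\ref{thm:dir}}

We may assume that $n^2/B$ is large. Let $M_0=\lceil\sqrt{B+2}\rceil$ and $h=\lfloor\log(n/4M_0)\rfloor=\Omega(\log(n^2/B))$. For each $x\in[M_0]$, create vertices $a_{x,i}$ and $b_{x,i}$ for $i\in[2^h]$, a sink $t_x$, and a source $s_{x,A}$ for every dyadic interval $A\subseteq[2^h]$. This uses $4M_02^h\le n$ vertices. Add unit-capacity arcs $a_{x,i}\to b_{x',i}$ for all $x,x',i$. Add arcs $s_{x,A}\to a_{x,i}$ for $i\in A$, and arcs $b_{x,i}\to t_x$, with capacity exceeding the total demand.

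Each ordered pair $(x,x')$ is a gadget, consisting of the $2^h$ arcs $a_{x,i}\to b_{x',i}$. For each gadget in turn, choose a uniformly random chain of dyadic intervals with $|A_r|=2^r$. Request $2^{r-1}$ units from $s_{x,A_r}$ to $t_{x'}$ for $r=h,\dots,1$. Using the arcs indexed by $A_r\setminus A_{r-1}$ gives congestion $1$. Any routing of round $r$ raises the average load on the arcs indexed by $A_r$ by $1/2$. So the proof of~\eqref{eq:win} and the union bound apply with $M=M_0^2\ge B+2$. Here a gadget can be lost only by having an arc of load greater than $h/64$. \qed

\section{Oblivious Routing with Predictions}\label{sec:obl}

\begin{lemma}\label{lem:oblupper}
For every integer $k\ge1$, there is a $96k$-competitive oblivious algorithm whose prediction has $O(n^{1+1/k}\log^2n)$ bits and depends only on $D(\sigma)$.
\end{lemma}

\begin{lemma}\label{lem:obllower}
For sufficiently large $n$ and $2\le k\le\sqrt{\log n/\log\log n}$, we have $\Robl(n,n^{1+1/k})=\Omega(k)$.
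\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:obl}]
In the stated range, $n^{1/2k}$ exceeds every fixed power of $\log n$. So Lemma~\ref{lem:oblupper} with parameter $2k$ uses at most $n^{1+1/k}$ bits. The lower bound is Lemma~\ref{lem:obllower}.
\end{proof}

\subsection{Predicting a List of Requests: Proof of Lemma~\ref{lem:oblupper}}

Let $N=2n^{1+1/k}$. For a unit flow $\phi$, let $\peak(\phi)=\max_e\phi(e)/c_e$. Scale $D=D(\sigma)$ so that $\opt(D)=1$; an oblivious algorithm does not need to know the scale. We first show that $D$ has a good routing with small total peak.

\begin{lemma}\label{lem:spread}
There are unit flows $\psi_{st}$ that route $D$ with congestion at most $4k$ and satisfy $\sum_{\{s,t\}}D_{st}\peak(\psi_{st})\le8kN$.
\end{lemma}
\begin{proof}
Consider a set $S$ of at most $N$ edges, together with a path $P_e$ in $S$ between the endpoints of each $e\in E$. Let $c^S_f=\sum_{e:f\in P_e}c_e$. For any probability vector $\mu$ on $E$, Fact~\ref{fact:spanner} with lengths $\mu_e/c_e$ gives such a system with $\sum_f\mu_fc^S_f/c_f\le2k$. By the minimax theorem, there is a random system $S$ with $\Ex c^S_f\le2kc_f$ for every $f$.

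Replace each edge $e$ by $P_e$ in an optimal routing of $D$. This gives unit flows $\phi^S_{st}$ with total load at most $c^S_f$ on each edge $f$. Define
\[
\theta^S_{st}=\sum_{f:\,c^S_f>0}\frac{D_{st}\,\phi^S_{st}(f)}{c^S_f},\qquad\theta_{st}=\Ex\,\theta^S_{st}.
\]
Summing over all pairs gives at most $1$ for each $f\in S$, so $\sum\theta_{st}\le N$. Let $\psi_{st}$ be the expectation of $\phi^S_{st}$ conditioned on the event $\theta^S_{st}\le2\theta_{st}$. This event has probability at least $1/2$. Hence $\psi_{st}\le2\,\Ex\phi^S_{st}$, and the congestion is at most $4k$. On the same event, $D_{st}\phi^S_{st}(f)\le2\theta_{st}c^S_f$ for all $f$. Therefore
\[
D_{st}\,\psi_{st}(f)\le4\theta_{st}\,\Ex c^S_f\le8k\,\theta_{st}\,c_f.
\]
Thus $D_{st}\peak(\psi_{st})\le8k\theta_{st}$, and we sum over the pairs.
\end{proof}

For a probability vector $\mu$ on $E$, let $\phi^\mu_{st}$ be a unit flow minimizing
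\[
\sum_e\frac{\mu_e\,\phi(e)}{c_e}+\frac{\peak(\phi)}N,
\]
with ties broken by a fixed rule. This flow does not depend on $D$. Let $u^\mu$ be the congestion vector of $D$ under these flows. Comparing with the flows $\psi_{st}$ gives
\begin{equation}\label{eq:cost}
\langle\mu,u^\mu\rangle+\frac1N\sum_{\{s,t\}}D_{st}\peak(\phi^\mu_{st})\le12k.
\end{equation}

\head{The algorithm.}
The prediction is a list of $Q=\lceil N\ln(3m)\rceil$ entries, each a pair of vertices or a blank. It takes $O(n^{1+1/k}\log^2n)$ bits. Before any request arrives, set $v^0=0\in\R^E$ and do the following for $r=1,\dots,Q$.
\begin{enumerate}
\item Let $\mu^r$ be the probability vector with $\mu^r_e$ proportional to $\exp(v^{r-1}_e)$.
\item If entry $r$ is blank, let $z^r=0$. If it is $\{s,t\}$, let $z^r_e=\phi(e)/(c_e\peak(\phi))$, where $\phi=\phi^{\mu^r}_{st}$.
\item Set $v^r=v^{r-1}+z^r$.
\end{enumerate}
Every request between $s$ and $t$ is then routed by $\frac1Q\sum_r\phi^{\mu^r}_{st}$.

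\head{Existence of a good list.}
Generate the entries in order. Let entry $r$ be $\{s,t\}$ with probability $D_{st}\peak(\phi^{\mu^r}_{st})/(12kN)$, and blank otherwise. These probabilities sum to at most $1$ by~\eqref{eq:cost}. We have $z^r\in[0,1]^E$. Its mean given the earlier entries is $\bar z^r=u^{\mu^r}/(12kN)$, and~\eqref{eq:cost} gives $\langle\mu^r,\bar z^r\rangle\le1/N$.

Since $\exp(x)\le1+2x$ on $[0,1]$, each step multiplies $\sum_e\exp(v_e)$ by at most $1+2/N$ in conditional expectation. Since $\exp(-x)\le1-x/2$ on $[0,1]$, the conditional expectation of $\exp(\bar z^r_e/2-z^r_e)$ is at most $1$. Consequently,
\[
\Ex\sum_e\exp(v^Q_e)\le m\exp(2Q/N)\qquad\text{and}\qquad\Ex\sum_e\exp\Big(\frac12\sum_r\bar z^r_e-v^Q_e\Big)\le m.
\]
By Markov's inequality, there is a list for which both sums are at most three times these bounds. As $\ln(3m)\le Q/N$, this list has $v^Q_e\le3Q/N$, and then $\sum_r\bar z^r_e\le8Q/N$, for every $e$. The congestion of $e$ is therefore
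\[
\frac1Q\sum_ru^{\mu^r}_e=\frac{12kN}Q\sum_r\bar z^r_e\le96k.
\]
This proves Lemma~\ref{lem:oblupper}. \qed

\subsection{Hiding a Coordinate: Proof of Lemma~\ref{lem:obllower}}

We may assume that $k$ exceeds a large constant. Let $B=n^{1+1/k}$, $q=\lfloor k/2\rfloor$ and $n'=\lfloor n/q^q\rfloor$. The bound on $k$ gives
\[
\log(n^{1/k})\ge\sqrt{\log n\log\log n},\qquad\log(q^{q+1})\le\big(\tfrac14+o(1)\big)\sqrt{\log n\log\log n}.
\]
Apply Lemma~\ref{lem:girth} to $n'$ points, with $b=2$ and $g=q$. We obtain a graph $H$ with no cycle of length at most $q$, maximum degree at most $\Delta$, and $M\ge\Delta n'/4$ edges. Using $n'\ge n/(2q^q)$ and $1/q\ge2/k$, for large $n$ we have
\[
M\ge\frac{n^{1+2/k}}{128\,q^{q+1}}\ge B+2,\qquad\frac\Delta{q^2}\ge\frac{n^{2/k}}{16q^3}\ge3\ln(4n).
\]

\head{The network.}
The vertices are the pairs $(x,\omega)$ with $x\in V(H)$ and $\omega\in[q]^q$. There are two kinds of edges.
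\begin{itemize}
\item For each edge $xx'$ of $H$ and each $\omega$, a {\em cross edge} of capacity $1$ joins $(x,\omega)$ to $(x',\omega)$.
\item If $\omega$ and $\omega'$ differ exactly in coordinate $i$, a {\em local edge in direction $i$} of capacity $4\Delta/q^2$ joins $(x,\omega)$ to $(x,\omega')$.
\end{itemize}
The total capacity is at most $Mq^q+2\Delta n'q^q\le9Mq^q$.

\head{The demand.}
Each edge $e=xx'$ of $H$ gets an independent uniform label $(i_e,a_e)\in[q]^2$. For every $\omega$ with $\omega_{i_e}=a_e$, request $q$ units between $(x,\omega)$ and $(x',\omega)$. The requests of $e$ have total size $q^q$.

An offline solution sends one unit for each value $a\in[q]$. This unit changes coordinate $i_e$ to $a$ if necessary, takes the cross edge, and changes the coordinate back. Every cross edge gets load $1$. Consider a local edge at $x$ that changes coordinate $i$ between $a$ and $a'$. Its load is the number of edges of $H$ at $x$ labeled $(i,a)$ or $(i,a')$. By a Chernoff bound, a given label occurs more than $2\Delta/q^2$ times at a given vertex with probability at most $\exp(-\Delta/3q^2)\le1/(4n)$. There are $n'q^2\le n$ such events. So the optimum is at most $1$ with probability at least $3/4$.

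\head{Oblivious routings.}
Fix a unit flow for every pair. Call a path {\em short} if it has at most $q/64$ edges. Let $Y_e$ be the fraction of the demand of $e$ that is sent on short paths using direction $i_e$. If we choose the label of $e$ and then a uniform request of $e$, the point $\omega$ is uniform and independent of $i_e$. The flow depends only on $e$ and $\omega$, and a short path uses at most $q/64$ directions. Hence $\Ex Y_e\le1/64$, and $\Pr[Y_e\ge1/4]\le1/16$.

The variables $Y_e$ are independent. So the probability that at least $M/2$ of them reach $1/4$ is at most $2^M16^{-M/2}=2^{-M}$. By a union bound, with probability at least $1/2$ the optimum is at most $1$ and each of the $2^B$ routings has $Y_e<1/4$ for at least $M/2$ edges $e$.

Consider such a routing and such an edge $e$. A short path for a request of $e$ must use a cross edge over $e$, since otherwise its projection to $H$ would close a cycle of length at most $q$. If the path avoids direction $i_e$, it uses one of the $q^{q-1}$ cross edges over $e$ with $\omega_{i_e}=a_e$. So if a quarter of the demand of $e$ uses short paths avoiding that direction, the congestion is at least $q/4$. Otherwise, at least half of the demand of $e$ uses paths that are not short. If this holds for all the edges in question, the congestion is at least
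\[
\frac{(M/2)\cdot(q^q/2)\cdot(q/64)}{9Mq^q}=\frac q{2304}.
\]
In both cases it is $\Omega(k)$. \qed

\section{Resilience: Handling Inaccurate Forecasts}\label{sec:noise}

Suppose that the prediction is computed from a forecast $\hat\sigma$, while the actual input is $\sigma$. Call the forecast {\em $\eta$-accurate} if $\lambda D(\hat\sigma)\le D(\sigma)\le\eta\lambda D(\hat\sigma)$ for some $\lambda>0$. This condition says nothing about the order of the requests or their individual sizes.

\begin{theorem}\label{thm:noise}
For every integer $k\ge2$, there is an online algorithm using a prediction of $O(n^{1+1/k}\log^4n)$ bits, computed from $\hat\sigma$, whose ratio is $O(\log k)$ if $\sigma=\hat\sigma$, is $O(\eta k)$ if $\hat\sigma$ is $\eta$-accurate, and is $O(\log n)$ always. It does not need to know $\eta$.
\end{theorem}
\begin{proof}
Use Observation~\ref{obs:combine} to combine three algorithms: that of Lemma~\ref{lem:alg} with the cover of Lemma~\ref{lem:covers}(a), that of Lemma~\ref{lem:oblupper}, and an $O(\log n)$-competitive algorithm without predictions. The first and last guarantees follow. The loads of an oblivious routing are linear and monotone in the demand. So for an $\eta$-accurate forecast, the second algorithm has congestion at most $96k\eta\lambda\opt(\hat\sigma)\le96k\eta\opt(\sigma)$.
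\end{proof}

\section{Learnability of the Predictions}\label{sec:learn}

The ratio $O(\log\log n)$ does not require the predictor to know the realized sequence. Suppose that $\sigma$ has a fixed length and that its requests are drawn independently from finitely supported distributions, which may differ. Assume that a bound $T\ge\Ex[\opt(\sigma)]$ is known. Set
\[
Q=\lceil8W^2\ln(mn)\rceil,\qquad\zeta=3Q\ln(mQn^2)=O(\log^4n).
\]

\head{Small Requests Assumption:} Every request has size at most $T\min_ec_e/\zeta$.

\smallskip
Each position in the sequence is assigned, once and for all, to an independent uniform group in $[Q]$. The learner and the algorithm share this assignment. It carries no information about the distributions, and we do not count it as part of the prediction.

\begin{theorem}\label{thm:learn}
Under these assumptions, let $8/n\le\epsilon<1$. There is a learner that takes $O(n\log^4n/\epsilon)$ sampled sequences and outputs a prediction of $O(n\log^4n)$ bits. With probability at least $1-2/n$ over the samples and the groups, this prediction gives congestion $O(T\log\log n)$ on a fresh sequence with probability at least $1-\epsilon$.
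\end{theorem}
\begin{proof}
Let $\cF$ be the cover of Lemma~\ref{lem:covers}(a) with $k=\lceil\log n\rceil$, so that $K=O(\log n)$ and $\log|\cF|=O(n\log n)$. Put $T'=2T/Q$, $\beta=1/W$ and $\rho=2\ln(64KW)=O(\log\log n)$.

A prediction is a tuple $(y^1,\dots,y^Q)\in\cF^Q$. Group $r$ is tentatively routed by $\Greedy(\nu(y^r),T')$. Its load above $\rho T'c_e$ on each edge $e$ is diverted as in Lemma~\ref{lem:alg}. All diverted traffic is served by one copy of $\Greedy(\nu^0,T/W)$. If this traffic has optimum at most $T/W$, the total congestion is at most $Q\rho T'+T=(2\rho+1)T$. Say that a prediction {\em fails} on a sequence if its congestion is larger than this.

We first find a prediction that rarely fails. By convexity, $\opt(\Ex D(\sigma))\le T$. Route each request by the unit flows of an optimal routing of $\Ex D(\sigma)$. Over the randomness of both the requests and the groups, the congestion of one group on one edge is a sum of independent terms in $[0,T/\zeta]$, with mean at most $T/Q$. It exceeds $T'$ with probability at most $\exp(-\zeta/3Q)=1/(mQn^2)$. By a union bound and Markov's inequality, with probability at least $1-1/n$ the assignment to groups satisfies
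\[
\Pr_\sigma[\text{some group has optimum greater than }T']\le1/n.
\]
Fix such an assignment. Let $\sigma_r$ be the subsequence of group $r$ if its optimum is at most $T'$, and the empty sequence otherwise. These sequences are independent. By Lemma~\ref{lem:overflow}, for some tuple their total overflow has optimum at most $Q\beta T'/2=T/W$, except with probability $1/n$. This tuple fails with probability at most $2/n\le\epsilon/4$.

The learner draws $\ell=\lceil12\ln(2n|\cF|^Q)/\epsilon\rceil$ sequences and, by exhaustive search, outputs a tuple that fails on the fewest. The tuple above fails on more than $\epsilon\ell/2$ samples with probability at most $\exp(-\epsilon\ell/12)$. A tuple with failure probability greater than $\epsilon$ fails on at most $\epsilon\ell/2$ samples with probability at most $\exp(-\epsilon\ell/8)$. These events have total probability at most $1/n$. If none occurs, the output has failure probability at most $\epsilon$.
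\end{proof}

\section{Generalization to $\ell_p$ Objectives}\label{sec:lp}

\begin{theorem}\label{thm:lp}
Let $n$ be sufficiently large, let $1\le p<\infty$, and let $k$ be an integer with $2\le k\le\log n/(10\log\log n)$. For minimizing $\|u\|_p$ in undirected networks, the optimal online ratio with $n^{1+1/k}$ predicted bits is $\Theta(\min\{p,\log k\})$.
\end{theorem}

We follow the reduction of~\cite{CP23}, which rescales each agent by its load in an optimal solution. We cannot afford to predict these $m$ loads. However, they come from a metric, so a spanner determines them accurately enough.

\begin{proof}
Let $u^*$ be an optimal congestion vector. First suppose that $p<1+\log(2k)$, and greedily minimize $\sum_eu_e^p$, as in~\cite{AAG95}. The calculation in Lemma~\ref{lem:greedy} and H\"older's inequality give
\[
\|u\|_p^p\le p\sum_eu_e^{p-1}u^*_e\le p\,\|u\|_p^{p-1}\|u^*\|_p.
\]
So the ratio is at most $p$, without predictions.

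Now let $p\ge1+\log(2k)$, and scale the requests so that $\max_eu^*_e=1$. Give each edge the length $w^*_e=(u^*_e)^{p-1}/c_e$. Every edge is a shortest path between its endpoints. This is clear if $u^*_e=0$. Otherwise, moving a little of its traffic to a shorter path would decrease $\sum_e(u^*_e)^p$.

Let $\bar u_e$ be the least positive multiple of $1/m$ that is at least $u^*_e$, and let $w_e=\bar u_e^{\,p-1}/c_e$. The prediction contains a spanner for $w$ and the values $\bar u_e$ on its edges. From these, the algorithm computes the spanner distance $y_e>0$ between the endpoints of each edge. We have $w^*_e\le y_e\le2kw_e$. Hence $\tau_e=(c_ey_e)^{1/(p-1)}$ satisfies $u^*_e\le\tau_e\le2\bar u_e$, and
\[
\|\tau\|_p\le2(\|u^*\|_p+1)\le4\|u^*\|_p.
\]
With capacities $c_e\tau_e$, the optimal congestion is at most $1$. Lemmas~\ref{lem:covers}(a) and~\ref{lem:alg}, applied to these capacities, give $u_e=O(\tau_e\log k)$ for all $e$. The algorithm does not need to know the scale of the requests. The prediction has $O(n^{1+1/k}\log^4n)$ bits. Running the whole argument with $2k$ in place of $k$ brings this below $n^{1+1/k}$, because $n^{1/2k}\ge\log^5n$.

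For the lower bound, we may assume that $p$ and $k$ are large. Use Lemmas~\ref{lem:packing}(b) and~\ref{lem:hard} with $h=\lfloor\min\{p,(\log k)/6\}\rfloor$. The optimum is at most $(M4^h)^{1/p}\le4M^{1/p}$. In case (i), $\|u\|_p\ge(h/64)(M/4)^{1/p}$. In case (ii), convexity gives $\|u\|_p\ge(h/8)(M4^h)^{1/p}$. The ratio is $\Omega(h)$ in both cases.
\end{proof}

\section{Conclusion and Future Directions}

For fractional routing in undirected networks, the number of predicted bits needed for a given competitive ratio is governed by the number of vertices, even though the agents are the edges. Making full use of such short predictions requires an algorithm that reacts to the current loads.

Three questions remain open. First, can the ratio $O(\log k)$ be achieved with $n^{1+1/k}$ bits that depend only on the traffic matrix? Our order-independent prediction gives $O(k)$. Second, what is the optimal oblivious ratio with $n\polylog n$ bits? For a sufficiently large polylogarithmic factor, Lemmas~\ref{lem:oblupper} and~\ref{lem:obllower} place it between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n/\log\log n)$. Third, does Theorem~\ref{thm:main} hold for large requests that must each use a single path?

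\end{document}
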